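\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\bGam}{\bm{\Gamma}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bvt}{\bm{\vartheta}}
\newcommand{\cI}{\mathcal{I}}
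\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ham}{\mathrm{Ham}}
\newcommand{\anc}{\mathrm{anc}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\One}{\mathsf{One}}
\newcommand{\Bit}{\mathsf{Bit}}
\newcommand{\Probe}{\mathsf{Probe}}
\newcommand{\Code}{\mathsf{Code}}
\newcommand{\Lock}{\mathsf{Lock}}

\title{\bf Can Linear Transformers Beat Accelerated Gradient Descent\\ on In-context Logistic Regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers with linear attention solve in-context least squares with depth logarithmic in the condition number $\kappa$, and Giannou et al.\ (2024) showed that they can take a Newton step for regularized logistic regression at a similar cost. We prove that this speed-up does not extend to solving the logistic problem. In the worst case, every linear Transformer with embedding dimension polynomial in the data dimension needs $\Omega(\sqrt{\kappa}/\log^{8}\kappa)$ layers. The bound allows any number of heads, unbounded weights, and arbitrary feed-forward maps. It holds in exact real arithmetic for continuous maps on long prompts, and for activations of polynomial precision on prompts of polynomial length. A Transformer that runs accelerated gradient descent matches it up to logarithmic factors. Thus, in this architecture, no method of second or higher order improves the exponent of $\kappa$, and logistic regression needs exponentially more depth than linear regression.
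\end{abstract}

\section{Introduction}\label{sec:intro}

A common explanation of in-context learning is that the layers of a Transformer run an optimization algorithm on the examples in the prompt. The first constructions of this kind implemented gradient descent \citep{akyurek,vonoswald}. Their depth grows linearly with the condition number $\kappa$, and momentum reduces this only to $\sqrt\kappa$.

For linear regression, the architecture can do much better. A linear attention layer multiplies matrices, so it can run Newton's iteration for the inverse covariance, and about $\log\kappa+\log\log(1/\epsilon)$ layers give accuracy $\epsilon$ \citep{giannou23,fu,giannou24}. The classical lower bounds for first-order methods therefore do not constrain Transformers.

\citet{giannou24} carried this idea over to regularized logistic regression. Their linear Transformer emulates one damped Newton step with a number of layers that is logarithmic in $\kappa$, and it needs $O(\log\log(1/\epsilon))$ steps once the iterate is close to the minimizer. The time needed to get close enters their analysis as a constant that depends on the regularization. One might hope to shorten this initial phase with a line search, a path-following scheme, higher derivatives, or some algorithm native to attention. We ask:
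\begin{center}
``\textit{Does the logarithmic dependence on the condition number survive beyond least squares?}''
\end{center}
Oracle lower bounds do not answer this question. An attention layer can average polynomially many arbitrary functions of the examples, and these need not be derivatives of the loss. The averages are also exact, so an arbitrarily weak signal in the data can be amplified by the next layer.

\paragraph{Main contributions.}
We determine the worst-case dependence of the depth on $\kappa$, up to logarithmic factors.

\begin{theorem}[Informal]
Linear Transformers with polynomial embedding dimension need $\sqrt\kappa/\mathrm{polylog}(\kappa)$ layers to minimize the regularized logistic loss in context, whatever their feed-forward layers compute. On the same class of prompts, $\sqrt\kappa\cdot\mathrm{polylog}(\kappa)$ layers of accelerated gradient descent suffice.
\end{theorem}

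The proof has two new components. The first is a family of logistic regression problems, with condition number about $T^2$, whose minimizer reveals the last of $T$ secret keys that can only be discovered one after another. The second is an adversary that hides each key from exact attention. It produces two prompts whose minimizers are far apart, but whose Gram matrices are \emph{identical} at every layer.

\section{Related work}\label{sec:related}

\citet{garg} introduced regression tasks as a test bed for in-context learning. For logistic regression, \citet{bai} constructed Transformers that run gradient descent, and \citet{giannou24} treated Newton's method. Recently, \citet{zhangcao} showed that softmax attention runs normalized gradient descent on the exponential loss. All of these are upper bounds.

Turning to lower bounds, \citet{gatmiry} showed that in-context linear regression needs depth $\Omega(\log\kappa)$, and depth $\Omega(\sqrt\kappa)$ when the attention weights are restricted. Newton's iteration shows that a restriction is necessary for the latter bound. \citet{sanford} proved depth lower bounds for kernel attention on a pointer-chasing task by communication arguments. \citet{rajreddy} describe a deep linear Transformer as a sequence of adaptively chosen pooled statistics, and study when the adaptivity helps. Our reduction starts from the same description. We know of no earlier bound that is polynomial in $\kappa$ for logistic regression with unrestricted linear attention.

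In optimization, $\sqrt\kappa$ is the optimal rate for first-order oracles \citep{ny}, and \citet{ouyang} built hard logistic datasets for first-order methods. Chains that are uncovered one link per round go back to \citet{ny} and \citet{nemirovski94}. These results restrict the algorithm to local information about the loss. For arbitrary statistics of the data, the closest result is that of \citet{dagan}. They proved that one round of statistical queries does not suffice for convex linear models, and left the case of several rounds open. Their queries are noisy and their algorithms may be randomized, whereas ours are exact and deterministic.

We borrow several tools. Multiplying inequalities by conjunctions and then linearizing is the relaxation of \citet{sa}. Using a locally decodable code to stop errors from growing in such a relaxation is an idea from no-signaling proofs \citep{krr14}, applied to linear programming by \citet{krr16}. Our code is a variant of the tensor Hadamard code \citep{almss}. Hiding a key behind a parity, with an analysis by Bessel's inequality, is standard for noisy statistical queries \citep{blum}.

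\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\sigma$ for the ReLU, and $\ind[\cdot]$ for an indicator. Logarithms are natural unless a base is shown.

\subsection{The Transformer architecture}

A prompt consists of $n$ examples $(\ba_i,y_i)\in\R^d\times\{-1,1\}$. It is encoded as a matrix $\bH_0\in\R^{D\times n}$ with columns $E_i(\ba_i,y_i)$, where $D$ is the \emph{embedding dimension}. The first $D$ positions may have their own encodings, and $E_i=E$ for all $i>D$. A \emph{linear Transformer} of depth $L$ computes
\begin{equation}\label{eq:layer}
\bH_l=\Psi_l\Big(\bH_{l-1}+\sum_{j}\bW_V^{(l,j)}\bH_{l-1}\big(\bW_K^{(l,j)}\bH_{l-1}\big)^\top\bW_Q^{(l,j)}\bH_{l-1}\Big),\qquad l=1,\dots,L,
\end{equation}
where $j$ ranges over any finite set of heads and $\Psi_l:\R^D\to\R^D$ acts on each column. The output $\tilde\bw\in\R^d$ is an arbitrary function of the first $D$ columns of $\bH_L$. All weights and maps may depend on $n$ and on the other parameters of the problem class. We consider two models of arithmetic.
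\begin{itemize}
\item The Transformer is \emph{continuous} if the maps $E_i(\cdot,y)$ and $\Psi_l$ are continuous.
\item It has \emph{precision $p$} if all coordinates of the maps $E_i$ and $\Psi_l$ take values in $2^{-p}\mathbb Z\cap[-2^p,2^p]$. The maps are otherwise arbitrary, and the attention sums are computed exactly.
\end{itemize}
The model of \citet{giannou24} is the continuous case with $\Psi_l(\bh)=\bh+\bW_2\sigma(\bW_1\bh)$. Their input format for logistic regression has $D=7d+5$ and marks only the first $d$ positions, so it is covered, whatever the width of the ReLU layers. Layer normalization with a stabilizing constant and continuous attention feature maps are covered too, since their values can be stored in extra rows.

\subsection{In-context logistic regression}

Let $\ell(z)=\log(1+e^{-z})$. For $\mu>0$, the task is to approximate the minimizer $\hat\bw$ of
\[
f(\bw)=\frac1n\sum_{i=1}^n\ell(y_i\ba_i^\top\bw)+\frac\mu2\|\bw\|^2 .
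\]
With $\bSig=\frac1n\sum_i\ba_i\ba_i^\top$, the eigenvalues of $\nabla^2f(\bw)$ lie in $[\mu,\mu+\|\bSig\|/4]$.

\begin{definition}
The class $\cP(d,n,\mu,\kappa)$ consists of the prompts such that $\|\ba_i\|\le1$ for all $i$, some $\bw_*$ satisfies $y_i\ba_i^\top\bw_*>0$ for all $i$, and $1+\|\bSig\|/(4\mu)\le\kappa$.
\end{definition}

The first two conditions are the assumptions of \citet{giannou24}. The third implies that their parameter $\kappa_f$, the largest condition number of a Hessian of $f$, is at most $\kappa$.

\section{Main results for logistic regression}\label{sec:results}

Our main theorem has a free parameter $q$, which trades the strength of the bound against the dimension of the hard prompts.

\begin{theorem}[Lower bound]\label{thm:lower}
For every integer $C\ge1$ there are constants $c,C_1,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, and let $q\ge2$ be a power of two such that
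\begin{equation}\label{eq:L}
L:=\Big\lfloor\frac{c\sqrt\kappa}{q^2\log^8\kappa}\Big\rfloor\ge1 .
\end{equation}
Then there are a dimension $d\in[\kappa,\kappa^{C_1\log\kappa/\log q}]$ and a regularization $\mu\in[d^{-C_1},1]$ for which the following holds. Take any linear Transformer on $n$ tokens, with depth at most $L$ and embedding dimension $D\le d^C$, such that either
\begin{itemize}
\item[(a)] it is continuous and $n\ge d^{C_1L}$, or
\item[(b)] it has precision $p\le d^C$ and $n\ge d^{C_1}$.
\end{itemize}
Then on some prompt in $\cP(d,n,\mu,\kappa)$ its output satisfies
\[
\|\tilde\bw-\hat\bw\|>1\qquad\text{and}\qquad f(\tilde\bw)-f(\hat\bw)>\kappa^{-16}.
\]
\end{theorem}

The matching upper bound adds momentum to the gradient descent construction of \citet{bai}. It is routine, and we prove it in Appendix~\ref{app:upper}.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\mu,\epsilon\in(0,1]$ and $\kappa\ge2$. For all $d$ and $n$, there is a linear Transformer with one head per layer, $D=4d+3$, ReLU layers of width $O(d+1/(\mu\epsilon))$, and depth $O(\sqrt\kappa\log(\kappa/(\mu\epsilon)))$ that achieves $\|\tilde\bw-\hat\bw\|\le\epsilon$ on all of $\cP(d,n,\mu,\kappa)$.
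\end{theorem}

\begin{remark}[The optimal depth]
Take $q=2$ and $C\ge2$, so that $\log(1/\mu)=O(\log^2\kappa)$. On the class in Theorem~\ref{thm:lower}(a), the least depth that achieves distance $1$, or excess loss $\kappa^{-16}$, lies between
\[
\Omega\big(\sqrt\kappa/\log^8\kappa\big)\qquad\text{and}\qquad O\big(\sqrt\kappa\log^2\kappa\big).
\]
For ridge regression on the same prompts, the matrix $\bSig+\mu\mathbf I$ has condition number at most $4\kappa$. Newton's iteration \citep[Section~4]{giannou24} then needs only $O(\log\kappa)$ layers.
\end{remark}

\begin{remark}[Instances of polynomial size]
Fix $\delta\in(0,1/2)$ and take $q$ within a factor of two of $\kappa^{\delta/3}$. For large $\kappa$ the depth must then exceed $\kappa^{1/2-\delta}$. Here $d$, $1/\mu$ and, in case (b), the prompt length are all polynomial in $\kappa$. So the depth cannot be polylogarithmic in these parameters.
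\end{remark}

\subsection{A game with exact averages}

A layer in \eqref{eq:layer} depends on the other tokens only through the Gram matrix $\bH_{l-1}\bH_{l-1}^\top$, which is a sum over the examples. We first prove a lower bound for a game in which examples have real weights and a learner asks for such sums. For vectors $(\ba_\iota)_{\iota\in\cJ}$ and a probability vector $P\in\R^{\cJ}$, put
\[
f_P(\bw)=\sum_\iota P_\iota\,\ell(\ba_\iota^\top\bw)+\frac\mu2\|\bw\|^2,\qquad \hat\bw_P=\arg\min f_P,\qquad\bSig_P=\sum_\iota P_\iota\ba_\iota\ba_\iota^\top .
\]

\begin{proposition}\label{prop:game}
For every integer $C'\ge1$ there are $c,C_2,\kappa_0>0$ such that, for $\kappa\ge\kappa_0$ and $q,L$ as in \eqref{eq:L}, there exist
\[
d\in[\kappa,\kappa^{C_2\log\kappa/\log q}],\qquad\mu\in[d^{-C_2},1],\qquad\Delta\ge1\ \text{ with }\ \mu\Delta^2\ge\kappa^{-16},
\]
and vectors $(\ba_\iota)_{\iota\in\cJ}$, with $2\le|\cJ|\le1/\mu$, that lie in the unit ball of $\R^d$ and in an open halfspace through the origin. For these vectors, an adversary can do the following against every learner.
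\begin{enumerate}
\item In move $l=1,\dots,L$, the learner names a subspace $V_l\subseteq\R^{\cJ}$ of dimension at most $d^{C'}$. The adversary replies with a probability vector $P_l$, where $P_l-P_{l-1}\perp V_{l-1}$ if $l\ge2$.
\item The adversary then names probability vectors $P,P'$ such that $P-P_L\perp V_L$, $P'-P_L\perp V_L$,
\[
\|\bSig_P\|,\|\bSig_{P'}\|\le2\kappa\mu,\qquad\text{and}\qquad\|\hat\bw_P-\hat\bw_{P'}\|\ge10\Delta .
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof sketch]
The full proof is in Appendices~\ref{app:instance} and~\ref{app:adversary}.

\paragraph{Step 1: Build a chain of keys.}
The adversary picks keys $\theta_0,\dots,\theta_T$, where $T=L+1$, from a set much larger than the learner's budget $d^{C'}$. A weight vector is a linear functional on a space of functions of the keys, and each example is a soft linear inequality. Some examples are \emph{locks}, which say: ``if this linear form of the current key equals $u$, then that symbol of the next key equals $\eta$''. Initially the locks for all values of $u$ and $\eta$ are present. To open a link, the adversary deletes the locks that its keys violate. It masks the deletion by reweighting other locks according to a parity of the current key.

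\paragraph{Step 2: Keep the errors additive.}
One example rewards the functional for putting mass on $\theta_0$, and the opened locks pass this mass along the chain. We measure the mass on a key by agreement with it on $M\approx\log\kappa/\log q$ random symbols of a code. A telescoping identity shows that the errors of the links then add up, without being amplified.

\paragraph{Step 3: Balance against the regularizer.}
Each link loses a polylogarithmic amount of mass because the logistic loss is soft, so the initial mass must be $A\approx T$. Carrying it through $T$ links costs about $TA^2/\kappa$ in regularization, and the reward is about $A$. The mass therefore reaches $\theta_T$ when $\kappa\approx T^2$.

\paragraph{Step 4: Hide each opening exactly.}
A parity is only approximately orthogonal to the learner's functions, and these may have very heavy tails. Using linear programming duality, we show that for most keys a tiny correction makes the reweighting exactly orthogonal while keeping all weights nonnegative. The adversary can thus postpone the choice of $\theta_l$ until move $l$.
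\end{proof}

\subsection{From real weights to prompts}

A prompt has integer multiplicities, and an exact Transformer could detect any rounding of the weights. In case (a), we set aside a few examples and move them continuously to cancel the error. Brouwer's theorem shows that this is possible with a number of examples that does not depend on the maps $\Psi_l$. In case (b), the pigeonhole principle shows that the small integer changes which the Transformer cannot see span a subspace of low codimension, and the adversary plays inside that subspace. The details are in Appendix~\ref{app:reduction}.

\section{Discussion}\label{sec:discussion}

Linear attention inverts a Hessian exponentially faster than gradient descent does. For logistic regression, however, the worst-case cost lies in finding out which examples matter near the minimizer, and this takes about $\sqrt\kappa$ rounds of aggregation. No other algorithm for this architecture can reduce the depth of the construction of \citet{giannou24} below that level.

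The result has several limits. The hard prompt is chosen after the weights, so we make no claim about random prompts or randomized models. The dimension is large compared with $\kappa$, and for exact arithmetic our prompts are exponentially long in the depth. The proof does not cover softmax attention, causal masks, or a separate encoding for every position. Finally, the exponent of $\kappa$ is sharp, but the exponent that we obtain in terms of $1/\mu$ alone is small, and we leave its optimal value open.

\newpage
\appendix

\section{Construction of the hard instances}\label{app:instance}

\subsection{Parameters}

Fix $C'$. Implied constants depend only on $C'$, and $\kappa$ is large. We take $c\le1$, so \eqref{eq:L} gives $q\le\kappa$. Let $B\in[1,\log\kappa]$ solve $B(1+e^B)=\kappa$, and set
\begin{gather*}
T=L+1,\qquad M=\lceil6\log\kappa/\log q\rceil,\qquad h=15(C'+2)M,\qquad d=q^{5hM},\qquad s=h^2\log_2q,\\
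\gamma=\frac{2q-1}{q^2},\qquad A=200\,TMsB,\qquad K=256\,M^2q^4s^5 .
\end{gather*}
Since $\gamma\le\min\{3/4,q^{-1/3}\}$, we have
\begin{equation}\label{eq:params}
\kappa^6\le q^M\le\kappa^7,\qquad\kappa^{30h}\le d\le\kappa^{35h},\qquad2^s=d^{3(C'+2)},\qquad\gamma^M\le\kappa^{-2}.
\end{equation}
Thus $M=O(\log\kappa)$, $s=O(\log^2\kappa)$, and $ATK=O(L^2q^4\log^{16}\kappa)$. We choose $c$ in \eqref{eq:L} so small that
\begin{equation}\label{eq:budget}
ATK\le\kappa/100 .
\end{equation}

\subsection{Keys and constraints}

A \emph{key} is a matrix $\theta\in\Theta=\Fq^{h\times h}$. We encode each field element by $\log_2q$ bits, so a key is also a string $(\theta^{(1)},\dots,\theta^{(s)})\in\{0,1\}^s$. For $r\in\mathbb Z^s$ let $\langle r,\theta\rangle=\sum_jr_j\theta^{(j)}$, computed over the integers. A \emph{probe} is a pair $x=(x_1,x_2)\in\cX=\Fq^h\times\Fq^h$, and its value on $\theta$ is $\theta[x]=x_1^\top\theta x_2\in\Fq$.

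Suppose that bit $j$ belongs to the matrix entry $(j_1,j_2)$. For $\alpha,\alpha'\in\Fq$ define
\[
\pi_{\theta,j,x}(\alpha,\alpha')=\theta\big[(x_1+\alpha\be_{j_1},\,x_2+\alpha'\be_{j_2})\big].
\]
This function lies in the set $\Pi$ of the $q^4$ polynomials $\pi_0+\pi_1\alpha+\pi_2\alpha'+\pi_3\alpha\alpha'$, and its coefficient $\pi_3$ is the entry $\theta_{j_1j_2}$. For $\pi\in\Pi$, let $\pi^{(j)}$ be the value that bit $j$ has when this entry equals $\pi_3$. A polynomial in $\Pi$ with $\pi_3\ne0$ has at most $2q-1$ zeros: there is one for each of $q-1$ values of $\alpha$, and there are at most $q$ for the remaining value. Hence
\begin{equation}\label{eq:code}
\theta^{(j)}\ne\pi^{(j)}\quad\Longrightarrow\quad\mathrm{agr}(\pi_{\theta,j,x},\pi)\le\gamma ,
\end{equation}
where $\mathrm{agr}$ denotes the fraction of points of $\Fq^2$ on which two polynomials agree.

We work with real functions of a variable sequence $\bvt=(\vartheta_0,\dots,\vartheta_T)\in\Theta^{T+1}$. \emph{Link} $i$, for $0\le i<T$, involves $\vartheta_i$ and $\vartheta_{i+1}$. Its \emph{axioms} are the following weighted functions, one for every choice of the listed parameters. Here $j\in\{1,\dots,s\}$, $e\in\{0,1\}$, $x\in\cX$, $\eta\in\Fq$, $\pi\in\Pi$, $r,r'\in\{0,1\}^s$, and $u\in\{-s,\dots,s\}$.

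\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllll}
\toprule
Kind & Position & Claim & Function & Weight\\
\midrule
$\One$ & none & none & $1$ & $1$\\
$\Bit$ & $j$ & $e$ & $\ind[\vartheta_i^{(j)}\ne e]$ & $1$\\
$\Probe$ & $x$ & $\eta$ & $\ind[\vartheta_i[x]\ne\eta]$ & $1/|\cX|$\\
$\Code$ & $j,x$ & $\pi$ & $\ind[\vartheta_i^{(j)}\ne\pi^{(j)}]\,\big(\gamma-\mathrm{agr}(\pi_{\vartheta_i,j,x},\pi)\big)$ & $1/|\cX|$\\
$\Lock$ & $r,r',x$ & $u,\eta$ & $(\langle r-r',\vartheta_i\rangle-u)^2-\ind[\vartheta_{i+1}[x]\ne\eta]$ & $4^{-s}/|\cX|$\\
\bottomrule
\end{tabular}
\end{center}

By \eqref{eq:code}, the first four kinds take values in $[0,1]$. The locks take integer values in $[-1,4s^2]$.

For $0\le k,k'\le M$, a \emph{guard} of type $(k,k')$ for link $i$ consists of $k$ probes of $\vartheta_i$ and $k'$ probes of $\vartheta_{i+1}$, in order and with repetitions allowed, together with a claimed value in $\Fq$ for each probe. Its function is the indicator that all the claims hold, and its weight is $|\cX|^{-k-k'}$. At each $\bvt$, the guards of a given type that equal $1$ have total weight $1$.

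A \emph{constraint} $\iota$ is a triple consisting of a link, a guard, and an axiom of that link. Its function $F_\iota$ is the product of the two functions, and its weight $\omega^0_\iota$ is the product of the two weights. Let $\cI$ be the set of constraints, let $\Omega_1=\sum_{\iota\in\cI}\omega^0_\iota$, and let $\cF$ be the linear span of the functions $F_\iota$.

\begin{lemma}\label{lem:size}
We have $\dim\cF<d$ and $\kappa^{12}\le\Omega_1\le\kappa^{15}/100$. For every $\bvt$,
\[
\sum_{\iota\in\cI}\omega^0_\iota\max\{|F_\iota(\bvt)|,F_\iota(\bvt)^2\}\le TK .
\]
\end{lemma}

\begin{proof}
Sum the weights of the axioms of one link, counting each lock $16s^4$ times. The result is
\[
1+2s+q+sq^4+16s^4(2s+1)q\le53q^4s^5 .
\]
There are $(M+1)^2\le4M^2$ types of guards, which proves the last claim. The guards of type $(k,k')$ have total weight $q^{k+k'}$. So $q^{2M}\le\Omega_1\le q^{2M}TK$, and \eqref{eq:params} and \eqref{eq:budget} give the bounds on $\Omega_1$.

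The lock axioms of a link lie in the span of the quadratic polynomials in the bits of $\vartheta_i$ and of $q|\cX|$ indicators. So all the axioms of a link span a space of dimension at most $10s^2q^{2h+4}$. A link has at most $(M+1)^2q^{2M(2h+1)}$ guards. Since $10T(M+1)^2s^2q^4\le TK\le q^M$, we get $\dim\cF\le q^{4hM+3M+2h}<d$.
\end{proof}

\subsection{A telescoping identity}

Fix a sequence of keys $\bth=(\theta_0,\dots,\theta_T)$. Call a constraint of link $i$ \emph{true} if its guard equals $1$ at $\bth$ and its axiom has the claim computed from $\bth$. This claim is $e=\theta_i^{(j)}$ for $\Bit$, $\eta=\theta_i[x]$ for $\Probe$, $\pi=\pi_{\theta_i,j,x}$ for $\Code$, and $(u,\eta)=(\langle r-r',\theta_i\rangle,\theta_{i+1}[x])$ for $\Lock$. Define
\[
G_i(\bvt)=\Pr_{x\in\cX}\big[\vartheta_i[x]=\theta_i[x]\big],\qquad\Ham_i(\bvt)=\sum_{j=1}^s\ind[\vartheta_i^{(j)}\ne\theta_i^{(j)}].
\]
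For link $i$, let $\One_{k,k'}$, $\Bit_{k,k'}$, and so on denote the sum of $\omega^0_\iota F_\iota$ over the true constraints of that kind with guard type $(k,k')$. Then
\begin{equation}\label{eq:sums}
\begin{aligned}
\One_{k,k'}&=G_i^kG_{i+1}^{k'},\\
\Bit_{k,k'}&=G_i^kG_{i+1}^{k'}\,\Ham_i,&
\Probe_{k,k'}&=G_i^kG_{i+1}^{k'}\,(1-G_i),\\
\Code_{k,k'}&=G_i^kG_{i+1}^{k'}\,\Ham_i\,(\gamma-G_i),\qquad&
\Lock_{k,k'}&=G_i^kG_{i+1}^{k'}\,\big(\tfrac12\Ham_i-1+G_{i+1}\big).
\end{aligned}
\end{equation}
For $\Code$ we used that a shift of a uniform probe is uniform. For $\Lock$ we used that the coordinates of $r-r'$ are independent, with mean $0$ and variance $1/2$. The total weight in each sum is $s$ for $\Bit$ and $\Code$, and $1$ for the other kinds. Since $\Code_{0,0}\ge0$, two distinct keys agree on at most a $\gamma$ fraction of the probes.

\begin{lemma}\label{lem:identity}
There are coefficients $0\le\lambda_\iota,\lambda'_\iota\le\omega^0_\iota$, supported on the true constraints, with $\sum\lambda_\iota\le4TMs$ and $\sum\lambda'_\iota\le TMs$, such that
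\[
G_T^M-G_0^M=\sum_\iota\lambda_\iota F_\iota-\gamma^M\sum_\iota\lambda'_\iota F_\iota .
\]
\end{lemma}

\begin{proof}
Fix a link $i$, and let $k$ and $k'$ range over $0,\dots,M-1$. By \eqref{eq:sums},
\begin{align*}
G_{i+1}^M-G_i^M&=G_{i+1}^M(1-G_i^M)-G_i^M(1-G_{i+1}^M)\\
&=\sum_k\Probe_{k,M}+\sum_{k'}\Big(\Lock_{M,k'}-\tfrac12\Bit_{M,k'}\Big).
\end{align*}
Since $\sum_k\gamma^{M-1-k}G_i^k(\gamma-G_i)=\gamma^M-G_i^M$, we also have
\[
-\Bit_{M,k'}=\sum_k\gamma^{M-1-k}\Code_{k,k'}-\gamma^M\Bit_{0,k'} .
\]
Substitute this into the first identity. Let $\lambda'$ collect the terms $\frac12\Bit_{0,k'}$, and let $\lambda$ collect the rest. Each true constraint occurs at most once, with a multiplier in $[0,1]$. The total of $\lambda$ on this link is at most $2M+\frac12Ms/(1-\gamma)\le4Ms$, and the total of $\lambda'$ is $Ms/2$. Now sum over the links.
\end{proof}

\subsection{Opening the locks}

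For keys $\theta,\theta'$ and a lock constraint $\iota$ whose axiom has parameters $(r,r',x,u,\eta)$, put
\begin{equation}\label{eq:psi}
\psi_{\theta,\theta'}(\iota)=-\ind[\theta'[x]\ne\eta]\cdot(-1)^{\langle r-r',\theta\rangle-u}.
\end{equation}
Define $\omega^{\bth}_\iota=\omega^0_\iota(1+\psi_{\theta_i,\theta_{i+1}}(\iota))$ on the lock constraints of link $i$, and $\omega^{\bth}_\iota=\omega^0_\iota$ on all other constraints. These weights have two properties:
\begin{equation}\label{eq:ideal}
\iota\text{ is true}\ \Longrightarrow\ \omega^{\bth}_\iota=\omega^0_\iota,\qquad\qquad F_\iota(\bth)<0\ \Longrightarrow\ \omega^{\bth}_\iota=0 .
\end{equation}
Indeed, a true lock has $\theta_{i+1}[x]=\eta$. A constraint that is negative at $\bth$ must be a lock with $\langle r-r',\theta_i\rangle=u$ and $\theta_{i+1}[x]\ne\eta$, and there $\psi=-1$.

Let $U\subseteq\R^{\cI}$ be the space of vectors $(\beta+v(F_\iota))_{\iota\in\cI}$, where $\beta\in\R$ and $v$ is a linear functional on $\cF$. Its dimension is at most $d$, and it does not depend on $\bth$.

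\begin{definition}\label{def:open}
Weights $\omega\in\R^{\cI}$ \emph{open} $\bth$ if $0\le\omega\le2\omega^0$, $\omega-\omega^0\perp U$, and $\|\omega-\omega^{\bth}\|_1\le\kappa^{-3}$.
\end{definition}

\subsection{The logistic regression problem}\label{app:data}

The examples depend on the first key $\theta_0$, but not on the other keys. Let $\cJ=\cI\cup\{\anc,\src\}$. The \emph{anchor} $\anc$ always has weight $\Omega_1$, and the \emph{source} $\src$ always has weight $A$. We extend $\omega^0$ and $\omega$ to $\cJ$ in this way. The total weight is $\Omega=2\Omega_1+A\le\kappa^{15}$.

A parameter is a pair $\bw=(\beta,v)\in\R\times\cF^*$, and its margins are
\[
z_\iota(\bw)=\beta+v(F_\iota)\quad(\iota\in\cI),\qquad z_\anc(\bw)=\beta,\qquad z_\src(\bw)=v(G_0^M)/A .
\]
The formula $\|\bw\|_*^2=\sum_{\iota\in\cJ}\omega^0_\iota z_\iota(\bw)^2$ defines a Euclidean norm. Let $\Delta^2=4^s|\cX|^{2M+1}$, which is the reciprocal of the smallest weight $\omega^0_\iota$. Identify $\R\times\cF^*$ with a subspace of $\R^d$ so that $\|\bw\|=\Delta\|\bw\|_*$. Let $\ba_\iota$ be the vector in this subspace with $\ba_\iota^\top\bw=z_\iota(\bw)$, and set
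\[
\mu=\frac1{\kappa\Omega\Delta^2}.
\]

We check the properties listed in Proposition~\ref{prop:game}. Since $|z_\iota(\bw)|\le\Delta\|\bw\|_*$, we have $\|\ba_\iota\|\le1$. All margins are positive for $\beta=1$ and $v(F)=\frac12F(\bvt)$, where $\bvt$ is any sequence with $\vartheta_0=\theta_0$. Next, $\mu\Delta^2\ge\kappa^{-16}$ and $|\cJ|\le\Omega\Delta^2\le1/\mu$. Finally, \eqref{eq:params} gives the range of $d$ and the bound $1/\mu\le\kappa^{16}4^sd=d^{O(1)}$.

If $\omega$ opens $\bth$, then $P=\omega/\Omega$ is a probability vector, because $U$ contains the constant vectors. Also $\bw^\top\bSig_P\bw\le2\|\bw\|_*^2/\Omega=2\kappa\mu\|\bw\|^2$ on the subspace, so $\|\bSig_P\|\le2\kappa\mu$. The minimizer $\hat\bw_P$ lies in the subspace, where
\begin{equation}\label{eq:objective}
\Omega f_P(\bw)=\sum_{\iota\in\cJ}\Big(\omega_\iota\,\ell(z_\iota)+\frac{\omega^0_\iota}{2\kappa}z_\iota^2\Big).
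\end{equation}

\begin{lemma}[The minimizer reaches the last key]\label{lem:reach}
Let $\omega$ open $\bth$, let $P=\omega/\Omega$, and write $\hat\bw_P=(\beta,v)$. Then
\[
|\beta-B|\le1,\qquad\sum_{\iota\in\cI}\omega^0_\iota v(F_\iota)^2\le\kappa^2,\qquad v(G_T^M)\ge A/2-3 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Recenter the objective.} The choice of $B$ gives $\ell'(B)=-B/\kappa$. Let $\zeta(t)=\ell(B+t)-\ell(B)+Bt/\kappa$. Then
\begin{equation}\label{eq:zeta}
0\le\zeta(t)\le|t|,\qquad\zeta(t)\le Bt/\kappa\ \text{ for }t\ge0,\qquad-t\le2\zeta(t)+4B .
\end{equation}
The first two bounds hold because $\ell$ is convex and $-1\le\ell'\le0$. The third is trivial for $t\ge0$. For $t<0$ it follows from $\ell(z)\ge-z$, $\ell(B)\le B$, and $B/\kappa\le1/2$.

Put $t_\iota=z_\iota-B$ for $\iota\ne\src$. In \eqref{eq:objective}, the terms linear in $t$ add up to $\frac B\kappa\sum(\omega^0_\iota-\omega_\iota)t_\iota$, which vanishes because $\omega-\omega^0\perp U$. So $\Omega f_P$ differs by a constant from
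\[
\mathcal E(\bw)=\sum_{\iota\ne\src}\Big(\omega_\iota\zeta(t_\iota)+\frac{\omega^0_\iota}{2\kappa}t_\iota^2\Big)+A\Big(\ell(z_\src)+\frac{z_\src^2}{2\kappa}\Big),
\]
in which every term is nonnegative.

\medskip\noindent\textbf{Step 2: Bound the minimum.} Consider the parameter with first component $B$ and functional $F\mapsto2AF(\bth)$. It has $t_\anc=0$, $z_\src=2$, and $t_\iota=2AF_\iota(\bth)\ge-2A$ on $\cI$. By \eqref{eq:ideal}, the constraints with $t_\iota<0$ have total $\omega$-weight at most $\kappa^{-3}$. Using \eqref{eq:zeta}, Lemma~\ref{lem:size}, \eqref{eq:budget}, $B\le A$, and $\ell(2)<0.127$, we get
\[
\min\mathcal E\le\frac{4BA\,TK}\kappa+\frac{2A}{\kappa^3}+\frac{2A^2TK}\kappa+A\Big(\ell(2)+\frac2\kappa\Big)\le0.2A .
\]

\medskip\noindent\textbf{Step 3: Read off bounds at the minimizer.} Since $\ell(1)>0.2$, the minimizer has $z_\src\ge1$, that is, $v(G_0^M)\ge A$. It also satisfies
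\[
\sum_{\iota\ne\src}\omega_\iota\zeta(t_\iota)\le0.2A,\qquad\sum_{\iota\ne\src}\omega^0_\iota t_\iota^2\le0.4A\kappa\le\kappa^2/2 .
\]
The anchor contributes $\Omega_1(\beta-B)^2$ to the second sum, so $|\beta-B|\le1$. Since $v(F_\iota)=t_\iota-t_\anc$,
\[
\sum_{\iota\in\cI}\omega^0_\iota v(F_\iota)^2\le2\sum_{\iota\in\cI}\omega^0_\iota t_\iota^2+2\Omega_1t_\anc^2\le\kappa^2 .
\]

\medskip\noindent\textbf{Step 4: Apply the identity.} Take $\lambda,\lambda'$ from Lemma~\ref{lem:identity}. By \eqref{eq:ideal} we have $\lambda\le\omega^{\bth}$, and also $|\omega-\omega^{\bth}|\le2\omega^0$. By \eqref{eq:zeta} and Cauchy--Schwarz,
\[
\sum\lambda_\iota\zeta(t_\iota)\le\sum\omega_\iota\zeta(t_\iota)+\sum|\omega_\iota-\omega^{\bth}_\iota|\,|t_\iota|\le0.2A+\sqrt{\kappa^{-3}\cdot\kappa^2}\le0.2A+1 .
\]
Moreover $-v(F_\iota)\le-t_\iota+1\le2\zeta(t_\iota)+5B$. Hence
\[
-\sum\lambda_\iota v(F_\iota)\le0.4A+2+20\,TMsB=0.5A+2 .
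\]
By Cauchy--Schwarz again, $\gamma^M\sum\lambda'_\iota|v(F_\iota)|\le\kappa^{-2}\sqrt{TMs}\,\kappa\le1$. Applying $v$ to the identity of Lemma~\ref{lem:identity} now gives $v(G_T^M)\ge A-(0.5A+2)-1$.
\end{proof}

\begin{lemma}[Two minimizers are far apart]\label{lem:separate}
Fix $\theta_0,\dots,\theta_{T-1}$ and a set $S\subseteq\Theta$ with $|S|\ge\kappa^2$. For each $\theta\in S$, let $\omega(\theta)$ open $(\theta_0,\dots,\theta_{T-1},\theta)$, and let $\bw_\theta$ be the corresponding minimizer. Then $\|\bw_\theta-\bw_{\theta'}\|\ge10\Delta$ for some $\theta,\theta'\in S$.
\end{lemma}

\begin{proof}
Write $G_{T,\theta}$ for the function $G_T$ when the last key is $\theta$. Let $\cI_0$ be the set of constraints of link $T-1$ of kind $\One$ with guard type $(0,M)$. For $\iota\in\cI_0$, let $\nu_\iota$ be the fraction of last keys in $S$ for which $\iota$ is true. By \eqref{eq:sums},
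\[
\frac1{|S|}\sum_{\theta'\in S}G_{T,\theta'}^M=\sum_{\iota\in\cI_0}\omega^0_\iota\nu_\iota F_\iota .
\]
The sum $\sum_{\cI_0}\omega^0_\iota\nu_\iota^2$ is the probability that two independent uniform keys from $S$ agree on $M$ random probes. It is therefore at most $1/|S|+\gamma^M\le2\kappa^{-2}$.

Fix any $\theta\in S$ and write $\bw_\theta=(\beta,v)$. By Lemma~\ref{lem:reach} and Cauchy--Schwarz, the average of $v(G_{T,\theta'}^M)$ over $\theta'\in S$ is at most $\sqrt2$. Choose $\theta'$ with $v(G_{T,\theta'}^M)\le2$, and write $\bw_{\theta'}=(\beta',v')$. The constraints in $\cI_0$ that are true for $\theta'$ have total weight $1$. Summing over them and using Lemma~\ref{lem:reach},
\[
\frac A2-5\le(v'-v)(G_{T,\theta'}^M)=\sum\omega^0_\iota z_\iota(\bw_{\theta'}-\bw_\theta)-(\beta'-\beta)\le\|\bw_{\theta'}-\bw_\theta\|_*+2 .
\]
Since $A\ge200$ and $\|\cdot\|=\Delta\|\cdot\|_*$, the claim follows.
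\end{proof}

\section{The adversary}\label{app:adversary}

The next lemma gives exact orthogonality. It assumes nothing about the size of the functions in $V$.

\begin{lemma}\label{lem:hide}
On a finite probability space with full support, let $V$ be a space of real functions of dimension at most $m$. Let $(\psi_\theta)_{\theta\in\Theta}$ be pairwise orthogonal functions with values in $[-1,1]$, and define
\[
\delta_\theta=\min\big\{\E|\psi-\psi_\theta|\ :\ |\psi|\le1,\ \ \E[g\psi]=0\text{ for all }g\in V\big\}.
\]
Then the average of $\delta_\theta$ over $\theta\in\Theta$ is at most $4m|\Theta|^{-1/3}$.
\end{lemma}

\begin{proof}
The minimization is a linear program, and $\psi=0$ is feasible. By duality, there is $g\in V$, depending on $\theta$, with
\[
\delta_\theta=\E\min_{|t|\le1}\big(|t-\psi_\theta|+gt\big)\le\E\min\{g\psi_\theta,\ 2-|g|\}.
\]
The inequality comes from the choices $t=\psi_\theta$ and $t=-\operatorname{sign}g$. Since $\delta_\theta\ge0$, it follows that $\E|g|\le2$.

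Let $(g_k)$ be an Auerbach basis of $V$ for the $L^1$ norm, that is, a basis of unit vectors of maximal volume. By Cramer's rule, the coefficients of $g$ in this basis are at most $2$ in absolute value. Put $R=|\Theta|^{1/3}$, and let $Z$ be the event that $|g_k|\le R$ for all $k$. By Markov's inequality, $\Pr[Z^c]\le m/R$. We use the first term of the minimum on $Z$ and the second term on $Z^c$, which gives
\[
\delta_\theta\le\frac{2m}R+2\sum_k\big|\E[g_k\ind_Z\psi_\theta]\big| .
\]
Neither $g_k$ nor $Z$ depends on $\theta$. By Bessel's inequality, $\sum_\theta\E[g_k\ind_Z\psi_\theta]^2\le\E[g_k^2\ind_Z]\le R$. So the average of $|\E[g_k\ind_Z\psi_\theta]|$ over $\theta$ is at most $\sqrt{R/|\Theta|}=1/R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:game}]
The links are numbered $0,\dots,L$. Put $V_0=\{0\}$. Once $V_i$ is known, call a pair of keys $(\theta,\theta')$ \emph{$i$-admissible} if the lock constraints of link $i$ can be given new weights $\omega$ such that
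\[
0\le\omega\le2\omega^0,\qquad\big\|\omega-\omega^0(1+\psi_{\theta,\theta'})\big\|_1\le\kappa^{-4},
\]
and $\omega-\omega^0$, extended by zero, is orthogonal to both $U$ and $V_i$.

Normalize $\omega^0$ to a probability distribution on these lock constraints. Under it, $r$ is uniform and independent of all other parameters. So by \eqref{eq:psi}, for each fixed $\theta'$ the functions $(\psi_{\theta,\theta'})_{\theta\in\Theta}$ are pairwise orthogonal. Apply Lemma~\ref{lem:hide} to the span of the restrictions of $U$ and $V_i$, and take $\omega=\omega^0(1+\psi)$ for the minimizing $\psi$. Recall that $|\Theta|^{1/3}=d^{C'+2}$. By Markov's inequality, the fraction of pairs that are not $i$-admissible is at most
\[
\kappa^4\,\Omega_1\cdot\frac{4(d^{C'}+d)}{d^{C'+2}}\le\frac{8\kappa^{19}}d\le\frac1{16}.
\]
Call $\theta$ \emph{$i$-good} if $(\theta,\theta')$ is $i$-admissible for at least three quarters of the keys $\theta'$. Then at least three quarters of the keys are $i$-good.

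Before the game, fix a $0$-good key $\theta_0$. This notion involves only $U$, so it does not depend on the examples. Define the examples from $\theta_0$ as in Appendix~\ref{app:data}, and start with the weights $\omega^0$.

At move $l$, the adversary holds an $(l-1)$-good key $\theta_{l-1}$ and is told $V_l$. It picks a key $\theta_l$ that is $l$-good and for which $(\theta_{l-1},\theta_l)$ is $(l-1)$-admissible. At least half of all keys qualify. It reweights the locks of link $l-1$ accordingly, and replies with the current weights divided by $\Omega$. This change is orthogonal to $V_{l-1}$, as required.

After move $L$, let $S$ be the set of keys $\theta$ for which $(\theta_L,\theta)$ is $L$-admissible. Then $|S|\ge\frac34|\Theta|\ge\kappa^2$. For each $\theta\in S$, reweighting link $L$ is a change orthogonal to $V_L$. The resulting weights open $(\theta_0,\dots,\theta_L,\theta)$, because $T\kappa^{-4}\le\kappa^{-3}$. Lemma~\ref{lem:separate} provides $P$ and $P'$. The remaining properties were checked in Appendix~\ref{app:data}.
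\end{proof}

\section{From the game to Transformers}\label{app:reduction}

\subsection{Cancelling an error with a few examples}

\begin{lemma}\label{lem:reservoir}
Let $\cK\subset\R^d$ be nonempty, compact and convex, let $\Phi:\cK\to\R^m$ be continuous, and let $\rho\ge m$ be an integer. There is a multiset $X$ of $5m\rho$ points of $\cK$ with the following property. For every $\bu\in\rho\cdot\operatorname{conv}(\Phi(\cK)-\Phi(\cK))$, some multiset $X'$ of $5m\rho$ points of $\cK$ satisfies
\[
\sum_{\ba\in X'}\Phi(\ba)=\sum_{\ba\in X}\Phi(\ba)+\bu .
\]
\end{lemma}

We call $X$ a \emph{reservoir} for $\Phi$ of capacity $\rho$.

\begin{proof}
Let the differences $\Phi(\bb)-\Phi(\ba)$ span a space of dimension $k\le m$. The case $k=0$ is trivial. Otherwise choose differences $\be_i=\Phi(\bb_i)-\Phi(\ba_i)$, for $i=1,\dots,k$, of maximal volume, and use them as the coordinate basis. By Cramer's rule, every difference has all its coordinates in $[-1,1]$. So the coordinates of $\bu$ lie in $[-\rho,\rho]$. Let $X$ contain $\rho+m+1$ copies of each $\ba_i$ and $\rho+m$ copies of each $\bb_i$, and pad it arbitrarily to size $5m\rho$.

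For $\tau\in[0,1]$ put $g_i(\tau)=\Phi((1-\tau)\ba_i+\tau\bb_i)-\Phi(\ba_i)$. The curve $g_i(\tau)-\tau\be_i$ vanishes at both endpoints. Writing $\{\cdot\}$ for the fractional part, the map
\[
t\ \longmapsto\ \bu-\sum_{i=1}^k\big(g_i(\{t_i\})-\{t_i\}\be_i\big)
\]
is therefore continuous and bounded on $\R^k$. By Brouwer's theorem it has a fixed point $t=\sum_it_i\be_i$. At this point,
\[
\bu=\sum_ig_i(\{t_i\})+\sum_i\lfloor t_i\rfloor\be_i .
\]
Each $g_i(\{t_i\})$ is a difference, so $|\lfloor t_i\rfloor|\le\rho+m$ for all $i$. To obtain $X'$, first move one copy of each $\ba_i$ to $(1-\{t_i\})\ba_i+\{t_i\}\bb_i$. Then replace $\lfloor t_i\rfloor$ copies of $\ba_i$ by $\bb_i$ if $\lfloor t_i\rfloor\ge0$, and $|\lfloor t_i\rfloor|$ copies of $\bb_i$ by $\ba_i$ otherwise.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Proposition~\ref{prop:game} with $C'=3C+2$. Put $N=|\cJ|\le1/\mu$ and $m=LD^2\le d^{2C+1}$. By adding idle layers, we may assume that the depth is exactly $L$. Let $\cK$ be the convex hull of the vectors $\ba_\iota$. All our examples have label $+1$ and lie in $\cK$, so the norm and separability conditions hold. Fix a point $\ba_\circ\in\cK$ and place it in the first $D$ positions.

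\medskip\noindent\textbf{Step 1: Reduce to matching sums.}
Let $\bGam_l=\bH_{l-1}\bH_{l-1}^\top$. Layer $l$ applies to each column the map
\[
\bh\ \longmapsto\ \Psi_l\Big(\bh+\sum_j\bW_V^{(l,j)}\bGam_l\big(\bW_K^{(l,j)}\big)^\top\bW_Q^{(l,j)}\bh\Big).
\]
Suppose that we have proposed values for $\bGam_1,\dots,\bGam_{l-1}$. Running these maps determines the state $\bh_{l-1}(\ba)$ of an example $\ba$ in any position after the first $D$. It also determines the contribution $\bS_l$ of the first $D$ columns to the next Gram matrix. Let $\phi_l(\ba)=\bh_{l-1}(\ba)\bh_{l-1}(\ba)^\top$, and view $\Phi_l=(\phi_1,\dots,\phi_l)$ as a map to $\R^m$, padded with zeros. For a finite measure or multiset $\xi$ on $\cK$, write $\xi(\Phi)=\int\Phi\,d\xi$.

We will construct measures $\xi_1,\dots,\xi_L$ one at a time. After constructing $\xi_l$ we propose $\bGam_l=\bS_l+\xi_l(\phi_l)$, which defines $\phi_{l+1}$. At the end we will construct two multisets $X,X'$ of size $n-D$. These objects will satisfy
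\begin{equation}\label{eq:match}
\xi_l(\Phi_{l-1})=\xi_{l-1}(\Phi_{l-1})\quad(2\le l\le L),\qquad X(\Phi_L)=X'(\Phi_L)=\xi_L(\Phi_L).
\end{equation}
Fill the last $n-D$ positions with $X$ or with $X'$. By \eqref{eq:match} and induction on $l$, the proposed matrices $\bGam_l$ are the actual Gram matrices of both prompts. So the Transformer has the same output on both. We will also ensure that the empirical distributions of the two prompts are within total variation distance $\mu/2$ of the adversary's final replies $P$ and $P'$.

\medskip\noindent\textbf{Step 2: The continuous case.}
Each $\Phi_l$ is continuous on $\cK$. Put $\rho_{L+1}=N+m$ and $\rho_l=5m\rho_{l+1}$ for $l=L,\dots,1$. Set aside $L$ blocks of positions, where block $l$ has size $\rho_l$ and is initially filled with $\ba_\circ$. Let $n'=n-D-\sum_{l\le L}\rho_l$.

At move $l$, let $V_l$ be the span of the $m$ coordinates of the map $\iota\mapsto\Phi_l(\ba_\iota)$, and obtain $P_l$ from the adversary. Refill block $l$ with a reservoir for $\Phi_l$ of capacity $\rho_{l+1}$. If $l\ge2$, this changes the total of $\Phi_{l-1}$ by a sum of $\rho_l$ differences. Block $l-1$ holds an unused reservoir for $\Phi_{l-1}$ of capacity $\rho_l$, and we use it to cancel the change. Let $\xi_l$ be $n'P_l$ plus the current contents of all blocks. Since $P_l-P_{l-1}\perp V_{l-1}$, the first part of \eqref{eq:match} holds.

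At the end, round each coordinate of $n'P$ up or down to an integer, keeping the total equal to $n'$. This moves mass at most $N\le\rho_{L+1}$, so the reservoir in block $L$ can cancel its effect on $\Phi_L$. The rounded multiplicities together with the blocks form $X$. We obtain $X'$ from $P'$ in the same way. The total variation distance is at most
\[
\frac{D+N+2(5m)^L(N+m)}n\le\frac\mu2
\]
when $n\ge d^{C_1L}$ and $C_1$ is large enough.

\medskip\noindent\textbf{Step 3: The case of precision $p$.}
Now $2^{2p}\Phi_l(\ba)$ is an integer vector with entries at most $2^{4p}$ in absolute value. Call a vector $\chi\in\{-1,0,1\}^{\cJ}$ \emph{$l$-invisible} if $\sum_\iota\chi_\iota=0$ and $\sum_\iota\chi_\iota\Phi_l(\ba_\iota)=0$. At move $l$, let $V_l$ be the orthogonal complement of the span of the $l$-invisible vectors.

We claim that $\dim V_l<m':=d^{3C+2}$. Otherwise there are $m'$ coordinates onto which $V_l$ projects surjectively, and then no nonzero invisible vector is supported on them. For each of the $2^{m'}$ subsets of these coordinates, record its size and its sum of $\Phi_l$. The number of possible records is at most $(2^{4p+1}m'+1)^{m+1}$. This is less than $2^{m'}$ for large $d$, because $p\le d^C$ and $m\le d^{2C+1}$. Two subsets therefore have the same record, and the difference of their indicator vectors is invisible. This contradiction proves the claim.

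Let $n'=n-D-LN^2$. To define $\xi_1$, round $n'P_1$ as in Step 2 and add $LN$ to every coordinate. For $l\ge2$, the vector $n'(P_l-P_{l-1})$ is a real combination of at most $N$ vectors that are $(l-1)$-invisible. Round its coefficients to the nearest integers, and add the resulting vector to $\xi_{l-1}$ to get $\xi_l$. Obtain $X$ and $X'$ from $\xi_L$ in the same way, using $n'(P-P_L)$ and $n'(P'-P_L)$.

These steps keep the multiplicities integral, keep their total equal to $n-D$, and satisfy \eqref{eq:match}. Each of the $L$ steps introduces an error of at most $N/2$ per coordinate. Since $1+LN/2\le LN$, we have $\xi_l\ge n'P_l$, $X\ge n'P$, and $X'\ge n'P'$ coordinatewise. So the multiplicities are nonnegative, and the total variation distance is at most $(D+LN^2)/n$. This is at most $\mu/2$ when $n\ge d^{C_1}$ and $C_1$ is large enough.

\medskip\noindent\textbf{Step 4: Conclude.}
Both prompts have $\|\bSig\|\le2\kappa\mu+\mu/2$, so they lie in $\cP(d,n,\mu,\kappa)$. A change of $\mu/2$ in total variation changes the gradient of the loss by at most $\mu$ at every point. By strong convexity, it moves the minimizer by at most $1\le\Delta$. The minimizers of the two prompts are therefore at least $8\Delta$ apart. The common output is at distance at least $4\Delta>1$ from one of them. On that prompt, strong convexity shows that the excess loss is at least $8\mu\Delta^2>\kappa^{-16}$.
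\end{proof}

\section{A Transformer for accelerated gradient descent}\label{app:upper}

We use the guarantee for Nesterov's method in the following form \citep[Theorem~3.18]{bubeck}. Let $\bar f$ be $\mu$-strongly convex with $\kappa\mu$-Lipschitz gradient and minimizer $\bar\bw$. Starting from $\bw_0=\bu_0=0$, let
\begin{equation}\label{eq:agd}
\bw_{t+1}=\bu_t-\frac1{\kappa\mu}\nabla\bar f(\bu_t),\qquad\bu_{t+1}=\bw_{t+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(\bw_{t+1}-\bw_t).
\end{equation}
Then $\bar f(\bw_t)-\bar f(\bar\bw)\le\frac\mu2(1+\kappa)\|\bar\bw\|^2e^{-t/\sqrt\kappa}$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Step 1: Replace the sigmoid.} Let $g=-\ell'$ and $J=\lceil2/(\mu\epsilon)\rceil$. Let $\bar g$ interpolate $g$ linearly between the points where $g$ equals $1/J,\dots,(J-1)/J$, and extend it by constants. Then $0\le\bar g\le1$, $|\bar g-g|\le1/J$, and the slopes of $\bar g$ lie in $[-1/4,0]$. With $\bb_i=y_i\ba_i$, define $\bar f$ up to a constant by
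\[
\nabla\bar f(\bw)=\mu\bw-\frac1n\sum_i\bar g(\bb_i^\top\bw)\bb_i .
\]
This function is $\mu$-strongly convex and has a $\kappa\mu$-Lipschitz gradient. Its minimizer satisfies $\|\bar\bw\|\le1/\mu$ and $\|\bar\bw-\hat\bw\|\le1/(J\mu)\le\epsilon/2$. Hence $O(\sqrt\kappa\log(\kappa/(\mu\epsilon)))$ steps of \eqref{eq:agd} give $\|\bw_t-\hat\bw\|\le\epsilon$.

\medskip\noindent\textbf{Step 2: Implement the steps exactly.} Column $i$ holds $(\ba_i,y_i,1,\bb_i,\bw,\bu,z_i)\in\R^{4d+3}$, where the last four blocks start at zero. The first ReLU layer computes $\bb_i$, using $ay=|a+y|-1$ for $|a|\le1$ and $y=\pm1$. A ReLU layer can also apply any linear map, since $x=\sigma(x)-\sigma(-x)$.

Each step of \eqref{eq:agd} takes two layers. In the first, a head with values $\frac1n\ind_n^\top$, keys $\bu\ind_n^\top$, and queries $[\bb_1,\dots,\bb_n]$ writes $z_i=\bb_i^\top\bu$. The ReLU layer replaces $z_i$ by $\bar g(z_i)$ and $\bu$ by $(1-1/\kappa)\bu$. In the second, a head with values $[\bb_1,\dots,\bb_n]/(\kappa\mu n)$, keys $(z_1,\dots,z_n)$, and queries $\ind_n^\top$ adds $\sum_iz_i\bb_i/(\kappa\mu n)$ to the block $\bu$, which then holds $\bw_{t+1}$. The ReLU layer applies the linear map that sends $(\bw_t,\bw_{t+1},z_i)$ to $(\bw_{t+1},\bu_{t+1},0)$. Every ReLU layer has $O(d+J)$ units, and the output is the block $\bw$ of the first column.
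\end{proof}

\end{document}
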